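# When the GDOF of the generic K-user MIMO Gaussian interference channel gives its capacity within O(1)

Claude

*Autonomous unpublished manuscript*

## Abstract

For several small or symmetric Gaussian interference channels, the generalized degrees of freedom (GDOF) determine capacity up to a bounded gap. This paper finds the antenna numbers for which this holds for all rational link-strength exponents. There are $K\ge3$ users, $M$ antennas per transmitter and $N$ antennas per receiver. The complex channel matrices are constant, known everywhere, and lie outside a set of measure zero. Put $q=M^2+N^2-(K-1)MN$, and let $\rho$ be the signal-to-noise ratio.

If $q>0$, then for all rational exponents the whole capacity region is within $\mathcal O(1)$ of $\log\rho$ times a polytope. If $q<0$ and all exponents equal one, the sum capacity is
$$\frac{KMN}{M+N}\log\rho-\Theta\big((\log\rho)^{\kappa/(\kappa+1)}\big),\qquad \kappa=1-Kq .$$
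If $q=0$, a gap of order $\sqrt{\log\rho}$ occurs when the cross exponents are twice the direct ones. All constants depend on the channel. The converse for $q<0$ shows that a nearly optimal code must be almost invariant under a matrix algebra whose center has $\kappa$ independent parameters.

## I. Introduction

Much of what is known about the Gaussian interference channel (IC) concerns high signal-to-noise ratio $\rho$. The degrees of freedom (DOF) give the coefficient of $\log\rho$ in the capacity. The GDOF of Etkin, Tse and Wang [1] refine this by giving each link its own exponent. Both allow an error of $o(\log\rho)$. An $\mathcal O(1)$ approximation, in which the error stays bounded, says much more.

Such approximations are known for two users [1], [2], for many-to-one and one-to-many channels [3], for a class of symmetric channels with single-antenna transmitters [4], and for the symmetric scalar channel outside an outage set [5]. Bae, Lee and Kang [6] obtained one for the symmetric capacity of a 3-user multiple-input multiple-output (MIMO) channel with two cross strengths and $N\ge 2M$. They expected their method to extend to $N\ge(K-1)M$, where a receiver can separate all its interferers.

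With fewer antennas, interference has to be aligned. Cadambe and Jafar [7] proved an $\mathcal O(1)$ approximation for three users with $M=N\ge2$ and equal strengths. They asked whether the DOF always give one, and doubted this for single antennas. Real interference alignment [8] achieves $MN/(M+N)$ DOF per user [9]. Following the 3-user analysis of [10], Wang, Sun and Jafar [11] distinguished two DOF regimes, which are separated by the sign of
$$q=M^2+N^2-(K-1)MN .$$
They conjectured that $MN/(M+N)$ is optimal in most of the regime $q<0$.

This paper shows that the same sign decides whether the gap is bounded. The following statements hold for $K\ge3$ and almost all constant channel matrices.

- If $q>0$, the capacity region has an $\mathcal O(1)$ approximation for every array of rational exponents (Theorem 1). This covers $N\ge(K-1)M$, its reciprocal, and every 3-user channel with $M\ne N$.
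- If $q<0$, the approximation fails already at equal strengths. The sum capacity falls short of its DOF value by the exact order $(\log\rho)^{\kappa/(\kappa+1)}$, where $\kappa=1-Kq$ (Theorem 2).
- If $q=0$, that is, $K=3$ and $M=N$, it fails for direct exponent 1 and cross exponent 2 (Theorem 3).

The main difficulty is the converse for $q<0$. Rectangular cross matrices cannot be multiplied around a cycle, so there are no evident parameters to which a code must adapt. We start from the entropy inequality of Anantharam, Jog and Nair [12], and prove that near equality in it forces additive structure on every input. We then recover all $\kappa$ parameters of the network from the center of the algebra that preserves this structure.

Several ingredients have earlier sources. Lemma 9 uses the fibring inequality of Gowers, Green, Manners and Tao [13], with a penalized minimization close to that of Raghavan [14]. The balance between degree and coefficient size in Lemma 6 is due to Konyagin and Łaba [15]; Conlon and Lim [16] proved it optimal for finite sets and one transcendental dilate. The dimension count and the reduction in Section III are classical [17], [18]. Generic dilations of discrete inputs appear in [19], and splitting entropy by scale is standard in fractal geometry [20].

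Section II gives the model and three quoted results. Section III treats the algebra of the cross links, and Section IV proves the entropy inequalities. Section V proves the capacity theorems. Section VI concludes.

*Notation.* Logarithms have base 2, and $A^H$ is the conjugate transpose. A block of $n$ channel uses is a matrix with $n$ columns. Constants $c,C>0$, and those implied by $\mathcal O$ and $\Theta$, never depend on $\rho$, $n$ or the code. The *size* of a nonzero integer polynomial is $\langle P\rangle=1+\deg P+\log\|P\|_1$, where $\|P\|_1$ is the sum of the absolute values of its coefficients. We put $\langle0\rangle=1$.

## II. Channel model and preliminaries

Receiver $j$ observes
$$y_j=\sum_{i=1}^K\rho^{\alpha_{ij}/2}H_{ij}x_i+z_j,\tag{1}$$
where $H_{ij}\in\mathbb C^{N\times M}$, $\alpha_{ij}\ge0$, $\rho\geq 2$ and $z_j\sim\mathcal{CN}(0,I)$. Each input has average power at most $M$. Write $\mathcal C(\rho)$ for the capacity region and $C_\Sigma(\rho)$ for the sum capacity. By Fano's inequality and random coding, $\mathcal C(\rho)$ is the closure of the set of rates satisfying
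$$nR_j\le I_j:=I(X_j;Y_j)$$
for some $n$ and some independent input blocks that meet the power constraints.

We often use one elementary bound. Let $A$ have $r$ rows, and suppose it has an estimate $\hat A(O)$ with mean-square error $\mathcal O(\rho^\ell)$ per letter, where $\ell\ge0$. Let $Z$ be Gaussian noise with fixed nonsingular covariance, independent of $(A,O)$. Then
$$I(A;A+Z)\le I(A;O)+h(A-\hat A+Z)-h(Z)\le I(A;O)+rn\ell\log\rho+\mathcal O(n).\tag{2}$$
This also holds conditionally. In particular, changing the noise covariance, or perturbing a signal by a term of bounded power, changes a noisy entropy by $\mathcal O(n)$.

Call $(H_{ij})_{i\ne j}$ the *cross tuple*. Two tuples are *equivalent* if they differ by changes of basis at the $2K$ nodes. By (2), such changes move $\mathcal C(\rho)$ by $\mathcal O(1)$. They also preserve null sets of direct matrices.

A *source* is a random block $X$ of finite power together with side information $O$, possibly trivial. For a source, $h(X)$ means $h(X|O)$. The source is *regular* if this is finite. Distinct sources in an expression are independent, together with their side information, and a prime denotes an independent copy.

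**Lemma 1** ([12, Theorem 4]). *Let $E_r$ be finitely many surjective linear maps on $\bigoplus_v\mathbb C^{m_v}$, and let $a_v,b_r\ge0$. Suppose that*
$$\sum_v a_v\dim U_v\le\sum_r b_r\dim E_r\Big(\bigoplus_vU_v\Big)$$
*for all subspaces $U_v\subseteq\mathbb C^{m_v}$, with equality for the full spaces. Then independent regular sources satisfy $\sum_v a_vh(X_v)\le\sum_r b_rh(E_rX)+\mathcal O(n)$.*

The cited theorem concerns real spaces, one letter and no side information. The left side of the hypothesis minus the right side is supermodular in $U$. Comparing a real $U$ with $U+\sqrt{-1}\,U$ and $U\cap\sqrt{-1}\,U$ therefore verifies the hypothesis for real subspaces. For blocks, apply the theorem to each letter given the side information and all earlier input letters. The inputs remain independent under this conditioning, and it can only lower the output entropies.

We say that $\lambda\in\mathbb C^k$ has *minimal type* if $|P(\lambda)|\ge2^{-C\langle P\rangle^{k+1}}$ for some $C$ and all nonzero integer polynomials $P$.

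**Lemma 2** (Amoroso [21]). *Almost every point of $\mathbb C^k$ has minimal type.*

**Lemma 3** (noncommutative rank; see [22]). *Let $\mathcal B$ be a linear space of complex square matrices with $\dim\sum_{B\in\mathcal B}BU\ge\dim U$ for every subspace $U$. Then $\mathcal B\otimes\mathbb C^{e\times e}$ contains an invertible matrix for some $e$.*

## III. Algebraic modeling

### A. Case of $q>0$

**Lemma 4.** *If $q>0$, almost every cross tuple is equivalent to an integer tuple.*

*Proof.* We show by induction on $M+N$ that one equivalence class is Zariski open. It then contains an integer point.

Transposing if necessary, assume $M\le N$. Let $E_j=[H_{ij}]_{i\ne j}$, of size $N\times(K-1)M$. If $N\ge(K-1)M$, all tuples with injective $E_j$ are equivalent.

Otherwise a full-rank $E_j$ is determined, up to the basis at receiver $j$, by its kernel. The kernel has dimension $N'=(K-1)M-N$, and a basis of it consists of $K-1$ blocks of size $M\times N'$. These blocks form a cross tuple with antenna numbers $(N',M)$. In both problems, the full-rank equivalence classes are the orbits of $GL_M^K$ on the same product of Grassmannians. Both have $q=M^2-NN'$. Since $q>0$, we have $N'<N$, and the induction applies. ∎

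### B. Case of $q<0$

**Lemma 5.** *Let $q<0$ and $\kappa=1-Kq$. Almost every cross tuple has the following properties.*

*(a) Any cross matrices entering one receiver, placed side by side, have full rank.*

*(b) If $H_{ij}U_i\subseteq W_j$ for all $i\ne j$, then $\frac1M\sum_i\dim U_i<\frac1N\sum_j\dim W_j$, unless these subspaces are all zero or all full.*

*(c) In some equivalent tuple, $\kappa$ entries form a point $\lambda$ of minimal type and all other entries are integers. The only real elements of $\mathbb Q(\lambda)$ are rational.*

*(d) No equivalent tuple has its entries in a field of transcendence degree less than $\kappa$.*

*Proof.* Part (a) is clear.

(b) Fix $\dim U_i=Mx_i$ and $\dim W_j=Ny_j$. Count the parameters of the subspaces and the linear conditions they impose on the tuple. The tuples admitting such subspaces form a null set unless
$$M^2\sum_ix_i(1-x_i)+N^2\sum_jy_j(1-y_j)-MN\sum_{i\ne j}x_i(1-y_j)\ge0 .$$
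Let $x,y$ be the means, and let $\xi,\zeta$ be the vectors of deviations from them. The left side equals
$$K\big[M^2x(1-x)+N^2y(1-y)-(K-1)MNx(1-y)\big]-\big[M^2|\xi|^2+N^2|\zeta|^2+MN\,\xi\cdot\zeta\big].$$
The second bracket is nonnegative. If $x\ge y$, the first is at most $qx(1-y)$. Thus $x\ge y$ forces $x=y=0$ or $x=y=1$.

(c) Consider linear maps at the nodes that commute with all cross matrices, and subtract an eigenvalue of one of them from all. The kernels form a family as in (b), and so do the images. Their dimensions are complementary, so (b) cannot be strict for both. The kernels are not all zero, so they are all full. Hence only a common scalar fixes the tuple, and its class has dimension
$$e_0=K(M^2+N^2)-1=K(K-1)MN-\kappa .$$
The projection of the class to some $e_0$ coordinates contains a nonempty Zariski open set, and hence an integer point. Let $\lambda$ be the remaining coordinates.

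There are countably many choices of these coordinates and integers. For each choice, the map from $\lambda$ and the basis changes, taken modulo scalars, to the space of tuples is smooth between manifolds of equal dimension. It sends null sets to null sets. We may therefore exclude the exceptional set of Lemma 2, and every $\lambda$ at which a nonconstant rational function over $\mathbb Q$ is real.

(d) Almost surely the $e_0+\kappa$ entries are algebraically independent. Basis changes, normalized by a common scalar, add at most $e_0$ to the transcendence degree. ∎

### C. Case of $q=0$

Here $(K-1)^2-4$ must be a square, so $K=3$ and $M=N$. The six cross links form a cycle. For almost every tuple, basis changes make five of them the identity and make $H_{13}=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$. The $\lambda_a$ are the eigenvalues of the product around the cycle, with alternate factors inverted. Matrices with an eigenvalue in a given null set form a null set, by Fubini's theorem along the lines $A+zI$. Thus every $\lambda_a$ almost surely has minimal type.

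### D. Polynomial values

**Lemma 6.** *Let $\lambda\in\mathbb C^k$, $k\ge1$, have minimal type. Fix finitely many linear forms whose coefficients are integers or coordinates of $\lambda$. For every sufficiently large fixed $L$ and all $m\ge1$, there are sets $\mathcal X\subseteq\mathcal X^+$ in the unit disc such that:*

- *$\log|\mathcal X|=Lm^{k+1}$;*
- *each form sends arguments in $\mathcal X$ into $\mathcal X^+$;*
- *points of $\mathcal X^+$ are at least $\omega$ apart, where $\log\omega^{-2}=Lm^{k+1}+\mathcal O(m^k)$.*

*Proof.* Let $\mathcal P_m$ consist of the polynomials of degree less than $m$ in each variable, with coefficients in $\{0,\dots,2^m-1\}$. Let $\mathcal Q_C$ consist of the integer polynomials of degree at most $m$ in each variable, with coefficients bounded by $C2^m$. For a fixed $C$, the set $\mathcal Q_C$ contains $\mathcal P_m$ and its images under the forms. Also $\log|\mathcal Q_{2C}|=m^{k+1}+\mathcal O(m^k)$.

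Draw $Q$ uniformly from $\mathcal Q_{2C}$, and let $1\le\ell\le m$. Partition the coefficient range into intervals containing between $2^\ell$ and $2^{\ell+1}$ integers. For monomials of degree less than $\ell$ in each variable, condition on the interval containing the coefficient. Condition on the other coefficients exactly. At least $2^{\ell^{k+1}}$ equally likely polynomials remain, and their differences have size $\mathcal O(\ell)$. So, for some $C_1$,
$$\Pr\big[|Q(\lambda)|\le2^{-C_1\ell^{k+1}}\big]\le2^{-\ell^{k+1}},$$
and $|Q(\lambda)|>2^{-C_1m^{k+1}}$ whenever $Q\ne0$. For independent $Q_1,\dots,Q_L$ and $L>2^{k+2}C_1$, it follows that
$$\mathbb E\Big[\big(\max_l|Q_l(\lambda)|\big)^{-2};\,(Q_l)\ne0\Big]\le\sum_{\ell\ge0}2^{2C_1(\ell+1)^{k+1}-L\ell^{k+1}}<\infty .$$

Draw $\theta_1,\dots,\theta_L$ uniformly from the unit disc. For a fixed nonzero $(Q_l)$, the probability that $|\sum_l\theta_lQ_l(\lambda)|\le\varepsilon$ is at most $\varepsilon^2/\max_l|Q_l(\lambda)|^2$. By the union bound, some $\theta$ makes all these sums at least $c|\mathcal Q_{2C}|^{-L/2}$ in modulus. Take the sums over $\mathcal P_m^L$ for $\mathcal X$ and those over $\mathcal Q_C^L$ for $\mathcal X^+$, and scale both by $2^{-\mathcal O(m)}$. ∎

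**Lemma 7.** *Let $\mu\in\mathbb C^k$ have minimal type, with $\mu_1\notin\mathbb R$, and fix $z\in\mathbb C$. For every $s\ge1$ there is an integer polynomial $P$ with $|P(\mu)-z|\le2^{-s}$ and $\langle P\rangle=\mathcal O(s^{1/(k+1)})$.*

*Proof.* The $2^{m^{k+1}}$ values of $\mathcal P_m$ at $\mu$ lie in a disc of radius $2^{\mathcal O(m)}$. For large $m$, two of them are within $2^{-m^{k+1}/3}$. Minimal type bounds their difference from below. Hence, for all $s\ge s_0$, there is $Q$ with
$$\langle Q\rangle\le Cs^{1/(k+1)},\qquad 2^{-s}\le|Q(\mu)|\le2^{-cs}.$$
Repeat this with $s+\log|Q(\mu)|\le(1-c)s$ in place of $s$, until the remainder is below $s_0$, and multiply the polynomials. Size is subadditive under products, and the sizes are bounded by a geometric series. For every integer $r\ge0$ we obtain $Q_r$, of size $\mathcal O(1+r^{1/(k+1)})$, with $2^{-r}\le|Q_r(\mu)|\le2^{s_0-r}$.

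Since $\mathbb Z+\mathbb Z\mu_1$ is a lattice in $\mathbb C$, successive rounding gives
$$z=\sum_{r=0}^{r_0}(a_r+b_r\mu_1)Q_r(\mu)+\mathcal O(2^{-r_0})$$
with bounded integers $a_r,b_r$. Take $r_0=s+\mathcal O(1)$. ∎

## IV. Entropy inequalities

### A. A bound for one signal level

**Lemma 8.** *Let $E_r$ be finitely many linear maps on $\bigoplus_v\mathbb C^{m_v}$, and let $a_v,b_r\ge0$. For $U=\bigoplus_vU_v$, put $a(U)=\sum_va_v\dim U_v$ and $b(U)=\sum_rb_r\dim E_rU$. Let $X_v$ be independent sources of power $\mathcal O(\rho)$ per letter. Suppose each has a standard Gaussian summand independent of everything else. Then, for independent standard noises $Z_r$,*
$$\sum_va_vh(X_v)-\sum_rb_rh(E_rX+Z_r)\le n\log\rho\,\max_U\,[a(U)-b(U)]+\mathcal O(n).$$

*Proof.* Delete the inputs with $a_v=0$; this only lowers the output entropies. Build a chain $0=U^0\subsetneq U^1\subsetneq\cdots$ of product subspaces, ending at the full space, in which $U^m$ minimizes
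$$\gamma_m=\frac{b(U^m)-b(U^{m-1})}{a(U^m)-a(U^{m-1})}.$$
Minimality makes $\gamma_m$ nondecreasing.

Let $X_v^m$ be the component of $X_v$ in $U_v^m\cap(U_v^{m-1})^\perp$, with the component orthogonal to $U_v^m$ as further side information. Let $E_r^m$ be the induced surjection $U^m/U^{m-1}\to E_rU^m/E_rU^{m-1}$. The chain rule and conditioning give
$$h(X_v)=\sum_mh(X_v^m),\qquad h(E_rX+Z_r)\ge\sum_mh(E_r^mX^m).$$
By the choice of $\gamma_m$, Lemma 1 applies to the maps $E_r^m$ with weights $\gamma_ma_v$ and $b_r$. The quantity to be bounded is therefore at most
$$\sum_m(1-\gamma_m)\sum_va_vh(X_v^m)+\mathcal O(n).$$
Each $h(X_v^m)$ lies between $0$ and $n\dim(U_v^m/U_v^{m-1})\log\rho+\mathcal O(n)$. Drop the terms with $\gamma_m\ge1$ and use the upper bound in the others. The sum telescopes to $n\log\rho\,[a(U^m)-b(U^m)]+\mathcal O(n)$ for some $m$. ∎

### B. Polynomial dilations

For independent sources, let $J(X\|Y)=I(X;X+Y)$, conditioned on their side information. For regular $Y$ this is $h(X+Y)-h(Y)$. The two arguments of $J$ are always independent copies. We use the following standard rules (compare [23]).

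- **(J1)** $J(X\|Y)$ does not increase if one matrix is applied to both arguments, if an independent source is added to $Y$, or if side information is removed from $Y$. This is data processing.
- **(J2)** $J(X+Y\|Z)\le J(X\|Z)+J(Y\|Z)$ and $J(X\|Z)\le J(X\|Y)+J(Y\|Z)$. Both follow from $J(X\|Z)\le J(X+Y\|Z)=J(X\|Y+Z)+J(Y\|Z)$.
- **(J3)** $J\big((\sum_lA_l)X\,\|\,\sum_lY_l\big)\le\sum_lJ(A_lX\|Y_l)$. To see this, reveal each $A_lX+Y_l$ separately.
- **(J4)** $J(-X\|X)\le2J(X\|X)$. This follows from $h(X+X'')+h(X'+X'')\ge h(X-X')+h(X'')$.

Let $X\wedge Y$ be the source $X$ with $X+Y$, and the side information of $Y$, also revealed. Then $h(X+Y)+h(X\wedge Y)=h(X)+h(Y)$. Apply these operations componentwise to tuples. For a surjective linear map $E$, the chain rule and conditioning give the fibring inequality
$$h\big(E(X+Y)\big)+h\big(E(X\wedge Y)\big)\le h(EX)+h(EY).\tag{3}$$

**Lemma 9.** *Let $X$ be regular, without side information. Let $T=(T_1,\dots,T_k)$ be commuting invertible matrices. Every integer polynomial $P$ satisfies*
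$$J(P(T)X\|X)\le36\,\langle P\rangle\Big[J(X\|X)+\sum_iJ(T_iX\|X)\Big].$$

*Proof.* Assume $P\ne0$. Put $p=\|P\|_1$ and $m=\deg P+2+\lceil2\log p\rceil\le3\langle P\rangle$. For a regular source $Y$, use $k+3$ independent copies to define
$$EY=Y+Y'-Y''+\sum_iT_iY_i,\qquad\Phi(Y)=h(EY)-h(Y)\ge0 .$$
By (J2) and (J4), $\Phi(X)$ is at most three times the bracket in the statement. Commutativity gives $\Phi(bY)=\Phi(Y)$ for every signed monomial $b$ in $T$.

Choose side information $O$ so that the source $Y=(X|O)$ minimizes $\Phi(Y)+I(X;O)/m$ to within $\varepsilon$. The error $\varepsilon$ is used a number of times depending only on $k$ and $m$. We omit it and let it tend to zero at the end. Thus
$$I(X;O)+m\Phi(Y)\le m\Phi(X).\tag{4}$$
For any regular source $S$, the source $bY\wedge S$ is $bX$ with side information exceeding $O$ by $J(bY\|S)$ bits. Minimality gives $\Phi(bY\wedge S)\ge\Phi(Y)-J(bY\|S)/m$. By (3), $\Phi(S+bY)+\Phi(bY\wedge S)\le\Phi(S)+\Phi(Y)$. Hence
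$$\Phi(S+bY)-\Phi(S)\le\frac{h(S+bY)-h(S)}m .$$
The iterate $E^aY$ is obtained from $Y$ by adding independent terms $bY$ one at a time. With $e_a=h(E^aY)-h(Y)$, summation gives
$$e_{a+1}-e_a=\Phi(E^aY)\le\Phi(Y)+e_a/m .$$
Therefore $e_m\le m\big((1+1/m)^m-1\big)\Phi(Y)\le2m\Phi(Y)$.

Let $S_r$ be the sum of $r$ copies of $Y$. By (J1), $J(Y\|S_r)$ is nonincreasing in $r$. Since $E^mY$ contains $S_{p+1}$ as a summand,
$$J(Y\|S_p)\le\frac{h(S_{p+1})-h(Y)}p\le\frac{e_m}p .$$
Write $P(T)=b_1+\dots+b_p$ as a sum of signed monomials. Each occurs at least $2^{m-2-\deg P}\ge p^2$ times in $E^{m-1}Y$. So $E^{m-1}Y$ contains independent copies of $b_1S_p,\dots,b_pS_p$, and (J1) and (J3) give
$$J(P(T)Y\|E^{m-1}Y)\le e_m .$$
Also $J(E^{m-1}Y\|X)\le J(E^{m-1}Y\|Y)\le e_m$. By (J2) and (4),
$$J(P(T)X\|X)\le I(X;O)+J(P(T)Y\|X)\le I(X;O)+2e_m\le4m\Phi(X).\qquad∎$$

### C. Structure of nearly aligned inputs

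In this subsection $q<0$, and the cross tuple has the form in Lemma 5(c). For independent regular sources $X_1,\dots,X_K$ with $M$ rows, put
$$V_j=\sum_{i\ne j}H_{ij}X_i,\qquad\delta=\frac1N\sum_jh(V_j)-\frac1M\sum_ih(X_i),\qquad G=\max(\delta,0)+n .$$
Thus $\delta$ measures the failure of alignment. Lemmas 1 and 5(b) give $\delta\ge-\mathcal O(n)$.

**Lemma 10.** *$J(X_i\|X_i)=\mathcal O(G)$ for every $i$.*

*Proof.* Let $\bar h=\frac1{KM}\sum_ih(X_i)$. We first claim that every fixed surjection $E:(\mathbb C^M)^K\to\mathbb C^r$ satisfies
$$h(EX)\ge r\bar h-\mathcal O(G).\tag{5}$$
Give each $V_j$ weight $1/N$, give $EX$ weight $\varepsilon=1/(rMN)$, and give each input weight $1/M+\varepsilon r/(KM)$. The strict inequalities in Lemma 5(b) have margin at least $1/(MN)$, so Lemma 1 applies. It gives $\delta+\varepsilon(h(EX)-r\bar h)\ge-\mathcal O(n)$, which is (5).

Since $\sum_jh(V_j)=KN\bar h+N\delta$, inequality (5) also gives $h(V_1)\le N\bar h+\mathcal O(G)$.

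Consider the tuples $X^+=X+X'$ and $X^-=X\wedge X'$. Their values of $\bar h$ are $\bar h\pm\sigma$, where
$$\sigma=\frac1{KM}\sum_iJ(X_i\|X_i).$$
By (3), their values of $\delta$ sum to at most $2\delta$. Each is at least $-\mathcal O(n)$, so each is $\mathcal O(G)$. Hence (5) holds for $X^\pm$ with $\bar h\pm\sigma$ in place of $\bar h$.

Write $V_1=A+B$ with $A=H_{21}X_2$. Since $q<0$, we have $N<(K-1)M$. By Lemma 5(a), the ranges of $A$ and $B$ span $\mathbb C^N$ and intersect nontrivially. Choose coordinates in which
$$A=(A_1,A_2,0),\qquad B=(0,B_2,B_3),$$
with block dimensions $r_1,r_2,r_3$ and $r_2\ge1$. Consider the sources $\xi=(A_2|A_1)$ and $\zeta=(B_2|B_3)$. Then $h(V_1)=h(A_1)+h(B_3)+h(\xi+\zeta)$, and (J2) gives $h(\xi+\xi')\le2h(\xi+\zeta)-h(\zeta)$. Using (5),
$$\begin{aligned}h(A_1,A_1',A_2+A_2')&=2h(A_1)+h(\xi+\xi')\\&\le2h(V_1)-h(B_3)-h(B_2,B_3)\\&\le(2r_1+r_2)\bar h+\mathcal O(G).\end{aligned}$$
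On the other hand, (5) for $X^+$ and $X^-$ gives
$$\begin{aligned}h(A_1,A_1',A_2+A_2')&\ge h(A_1+A_1',A_2+A_2')+h(A_1|X+X')\\&\ge(r_1+r_2)(\bar h+\sigma)+r_1(\bar h-\sigma)-\mathcal O(G).\end{aligned}$$
Comparison yields $r_2\sigma=\mathcal O(G)$. ∎

From now on the $X_i$ have no side information. Let $\Xi$ be the stack of $2K$ independent blocks, distributed as $X_1,\dots,X_K,V_1,\dots,V_K$. Lemma 10 and (J1) give $J(\Xi\|\Xi)=\mathcal O(G)$. For a square matrix $A$, write $[A]=J(A\Xi\|\Xi)$. The rules above give
$$[AB]\le[A]+[B],\qquad[A+B]\le[A]+[B]+2[I],\qquad[-I]\le2[I].\tag{6}$$
For invertible $A$, a change of variables gives $[A^{-1}]=[A]-n\log|\det A|^2$.

Call a matrix $A$ with entries in $\mathbb Q(\lambda)$ *tame* if $[A]\le C_AG$ for all $n$ and all inputs. The tame matrices form a $\mathbb Q$-algebra $\mathcal A$ that contains the inverse of each of its nonsingular elements.

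**Lemma 11.** *The complex span of $\mathcal A$ is the full matrix algebra. Moreover, $\mathcal A$ contains scalar matrices $\mu_1I,\dots,\mu_\kappa I$, where $\mu$ has minimal type and $\mu_1\notin\mathbb R$.*

*Proof.* The block projections are tame. So is each cross matrix, placed in its block, because $J(H_{ij}X_i\|V_j)\le J(X_i\|X_i)$.

We next construct tame maps from receivers back to transmitters. Take $N$ copies of each transmit space and $M$ copies of each receive space. Let $\mathcal B$ consist of the maps whose block from a copy of $i$ to a copy of $j$ is an arbitrary multiple of $H_{ij}$ for $i\ne j$, and zero for $i=j$. Given a subspace $U$ of the domain, let $U_i$ be the sum of its projections to the copies of $i$, and let $W_j=\sum_{i\ne j}H_{ij}U_i$. By Lemma 5(b),
$$\dim U\le N\sum_i\dim U_i\le M\sum_j\dim W_j=\dim\sum_{B\in\mathcal B}BU .$$
Lemma 3 gives an invertible matrix $\Psi$ of the same form, with $eN$ and $eM$ copies. Its multipliers may be taken to be integers, since its determinant is a nonzero polynomial in them.

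Let $\hat X,\hat V$ be the corresponding stacks of independent copies of the $X_i$ and $V_j$. Applying (J3) across block rows and (J2) within each row gives $J(\Psi\hat X\|\hat V)=\mathcal O(G)$. Since $h(\hat V)-h(\hat X)=eMN\delta$,
$$J(\Psi^{-1}\hat V\|\hat X)=J(\Psi\hat X\|\hat V)+eMN\delta-n\log|\det\Psi|^2=\mathcal O(G).$$
Keeping one block row and one summand in it only lowers $J$. So every block of $\Psi^{-1}$ is tame.

A subspace invariant under $\mathcal A$ is a direct sum of spaces $U_i,W_j$ with $H_{ij}U_i\subseteq W_j$. Invariance under the blocks of $\Psi^{-1}$ gives $M\sum_j\dim W_j\le N\sum_i\dim U_i$. By Lemma 5(b), the subspace is zero or full. Burnside's theorem proves the first assertion.

A nonzero two-sided ideal of $\mathcal A$ therefore also spans the full matrix algebra. Some rational combination of its elements is nonsingular, so the ideal contains $I$. Thus $\mathcal A$ is simple. Its center consists of scalars and is a subfield $\mathbb F$ of $\mathbb Q(\lambda)$.

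Extending scalars from the center preserves simplicity. Hence $\mathcal A\otimes_{\mathbb F}\mathbb C$ maps isomorphically onto the full matrix algebra, and $\mathcal A\otimes_{\mathbb F}\overline{\mathbb F}$ is a full matrix algebra over the algebraic closure $\overline{\mathbb F}$. In a suitable basis, all tame matrices thus have entries in $\overline{\mathbb F}$. This basis can be chosen to respect the blocks, since the block projections are tame. So the cross tuple is equivalent to one over $\overline{\mathbb F}$.

By Lemma 5(d), $\mathbb F$ contains algebraically independent $\mu_1,\dots,\mu_\kappa$. They are nonreal by Lemma 5(c). Write $\mu_l=f_l(\lambda)/f_0(\lambda)$ with integer polynomials $f_l$. For $P\ne0$, the number $f_0(\lambda)^{\deg P}P(\mu)$ is the value at $\lambda$ of a nonzero integer polynomial of size $\mathcal O(\langle P\rangle)$. Hence $\mu$ has minimal type. ∎

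## V. Gaussian IC

### A. Case of $q>0$

Let the exponents be rational. Replacing $\rho$ by a root of it, we may assume that they are integers. Let $\bar\alpha$ be the largest one.

Transmitter $i$ has levels $s=0,\dots,\bar\alpha-1$, counted down from full power. Receiver $j$ has levels $t=1,\dots,\bar\alpha$, counted up from the noise. A *pattern* assigns a subspace $U_{i,s}\subseteq\mathbb C^M$ to each transmit level. Its interference spaces are
$$W_{j,t}=\sum_{i\ne j}H_{ij}U_{i,\alpha_{ij}-t},$$
where $U_{i,s}=0$ for $s<0$. Let $\Pi$ be the convex hull of the finitely many vectors $(\dim U_{i,s},\dim W_{j,t})$. Let $\mathcal D$ be the polytope of all $d\ge0$ for which some $(u,w)\in\Pi$ satisfies
$$d_j\le\sum_{0\le s<\alpha_{jj}-\ell}u_{j,s}+N\ell-\sum_{t=1}^{\ell}w_{j,t}\qquad\text{for all }j\text{ and }\ell=0,\dots,\bar\alpha .\tag{7}$$

**Theorem 1.** *Let $q>0$. For almost every cross tuple and almost all direct matrices, and for all nonnegative integer exponents, the Hausdorff distance between $\mathcal C(\rho)$ and $(\log\rho)\mathcal D$ is $\mathcal O(1)$.*

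*Proof.* By Lemma 4, assume that the cross matrices have integer entries. Let $\Pi^*$ be the polyhedron obtained from $\Pi$ by allowing $u$ to decrease and $w$ to increase.

Every vertex of $\Pi^*$ comes from a pattern of rational subspaces. Indeed, it is the unique maximizer of some $a\cdot u-b\cdot w$ with $a,b>0$, and this objective is supermodular on patterns. If $U$ attains the vertex, so does its image $U'$ under any field automorphism of $\mathbb C$. Then $U+U'$ is also a maximizer and has the same dimensions. So $U'=U$ for every automorphism, and $U$ is rational.

**1) Achievability**

By time sharing, it suffices to treat one vertex $d$ of $\mathcal D$. It satisfies (7) with $(u,w)$ a mixture of rational patterns $U^\tau$, with weights $\beta_\tau>0$ summing to one.

*a) Codebook generation and encoding.* Fix a large integer $L$ and put $B_\tau=\lceil\rho^{\beta_\tau/L}\rceil$. Let the columns of $F_{i,s}^\tau$ be an integer basis of $U_{i,s}^\tau$. Let $\theta_{\tau l}\sim\mathcal{CN}(0,1)$ be independent time-sharing variables known to all nodes. Generate the codeword letters according to
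$$x_i=c\sum_\tau\sum_{l=1}^L\frac{\theta_{\tau l}}{B_\tau}\sum_s\rho^{-s/2}F_{i,s}^\tau a_{i,s}^{\tau l}.$$
The entries of the vectors $a$, called digits, are independent and uniform on $\{1,\dots,B_\tau\}$. A small constant $c$ meets the power constraint.

*b) Decoding.* Receiver $j$ decodes only its own codeword, which achieves the rate $I(x_j;y_j|\theta)$. For each $(\tau,l)$, the interference at level $t\ge1$ is specified by an integer vector of norm $\mathcal O(B_\tau)$ in $W_{j,t}^\tau$. The remaining interference has bounded power. Hence
$$h(y_j|x_j,\theta)\le\sum_tw_{j,t}\log\rho+\mathcal O(1).$$
Put $k_{\tau t}=\dim U^\tau_{j,\alpha_{jj}-t}+\dim W^\tau_{j,t}$. In view of (7), it remains to prove
$$h(y_j|\theta)\ge e^*\log\rho-\mathcal O(1),\qquad e^*=\min_\ell\Big[N\ell+\sum_{t>\ell}\sum_\tau\beta_\tau k_{\tau t}\Big].\tag{8}$$

*c) Error analysis.* For each $(\tau,l)$ and $t\ge1$, keep the desired digits at level $t$, together with interfering digits whose directions form a basis of $W_{j,t}^\tau$. Make the same choice for all $l$. Condition on the other digits, which lowers the entropy.

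The output becomes $\sum_{\tau,l}\theta_{\tau l}A_\tau a^{\tau l}/B_\tau+z_j$. Here $A_\tau$ has $k_\tau=\sum_tk_{\tau t}$ columns. A column at level $t$ equals $c\rho^{t/2}[D\ \ I]g$, where $D=H_{jj}$ and $g\in\mathbb Z^{M+N}$. The vectors $g$ with the same $(\tau,t)$ are linearly independent.

Entropy is at least collision entropy. Compare two outputs with the same $\theta$, and average over $\theta$ by Jensen's inequality. This gives
$$h(y_j|\theta)\ge-\log\mathbb E\det\Big(I+\sum_\tau B_\tau^{-2}A_\tau\Delta_\tau\Delta_\tau^HA_\tau^H\Big)^{-1}-\mathcal O(1),\tag{9}$$
where $\Delta_\tau$ is the $k_\tau\times L$ matrix of digit differences. Its entries are independent, and each takes any given value with probability at most $1/B_\tau$.

Split the expectation according to the column spaces $\mathcal T_\tau$ of the $\Delta_\tau$. Let $\eta_\tau\ge1$ be the covolume of the integer lattice in $\mathcal T_\tau$, taken as 1 for the zero space, and let $\eta=\prod_\tau\eta_\tau$. Order the coordinates by decreasing level, and let $R_\tau$ be the reduced column echelon basis of $\mathcal T_\tau$. Its entries are ratios of Plücker coordinates, so their numerators and common denominator are bounded by $\eta_\tau$. Let $r_{\tau t}$ be the number of pivots at level $t$, and put
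$$\nu_t=\min\Big(N,\max_{\tau,\;t'\ge t}r_{\tau t'}\Big).$$

*A determinant bound.* For almost every $D$ there is $C_1$, independent of $L$, with
$$\det\Big(I+\sum_\tau A_\tau R_\tau R_\tau^HA_\tau^H\Big)\ge c\,\eta^{-C_1}\rho^{\sum_t\nu_t}.\tag{10}$$
To see this, note that a column of $A_\tau R_\tau$ with pivot at level $t$ equals $c\rho^{t/2}\big([D\ \ I]g+\mathcal O(\eta\rho^{-1/2})\big)$ for a rational $g$. These $g$ are again independent for fixed $(\tau,t)$. Going down the levels, select $\nu_1$ columns with independent $g$, exactly $\nu_t$ of them at levels at least $t$. Their levels sum to $\sum_t\nu_t$.

Since $\nu_1\le N$, some maximal minor of the selected vectors $[D\ \ I]g$ is a nonzero polynomial in $D$ of degree at most $N$. For almost every $D$, all nonzero integer polynomials of degree at most $N$ satisfy $|P(D)|\ge c\|P\|_1^{-C}$. This follows from the Borel–Cantelli lemma, because $\{|P|\le\varepsilon\}$ has measure $\mathcal O(\varepsilon^{c})$ in a fixed ball. The corresponding minor of the selected columns is therefore at least
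$$c\rho^{\sum_t\nu_t/2}\big(\eta^{-C}-C\eta^C\rho^{-1/2}\big)$$
in modulus. If $\rho\ge C'\eta^{4C}$, the Cauchy–Binet formula gives (10). Otherwise (10) holds for large $C_1$ because the determinant is at least 1.

*A probability bound.* Fix $\tau$ and drop it from the notation. Let $r=\dim\mathcal T$, and let $\Delta^0$ consist of the pivot rows of $\Delta$. If the column space is $\mathcal T$, then $\Delta=R\Delta^0$. Let $\sigma$ be the smaller of 1 and the least singular value of $\Delta^0/B$, with $\sigma=1$ if $r=0$. We claim that, for large $L$,
$$\mathbb E\big[\sigma^{-2N};\ \Delta\text{ has column space }\mathcal T\big]\le C\eta_\tau^{-L/2}B^{-L(k-r)}.\tag{11}$$
Given $\Delta^0$, the other rows take their required values with probability at most $B^{-L(k-r)}$. This settles $r=0$.

For $r\geq1$, the event is possible only if the integer points of $\mathcal T$ in $[-B,B]^k$ span $\mathcal T$. The lattice then has a fundamental domain of diameter $\mathcal O(B)$, so there are $\mathcal O(B^r/\eta_\tau)$ such points. Thus all columns of $\Delta^0$ come from such points with probability $\mathcal O(\eta_\tau^{-L})$.

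If $\Delta^0$ has full rank, its Gram determinant is at least 1, so $\sigma\ge cB^{-r}$. If $\sigma\le\varepsilon<1$, some row lies within $\sqrt r\,\varepsilon B$ of the span of the others. Counting integer points near that span gives
$$\Pr[0<\sigma\le\varepsilon]\le C(\varepsilon+1/B)^{L-r+1}\le C'\varepsilon^{(L-r+1)/r}\qquad(\varepsilon\ge cB^{-r}).$$
So $\mathbb E[\sigma^{-4N};\sigma>0]=\mathcal O(1)$ for large $L$. The Cauchy–Schwarz inequality over $\Delta^0$ proves (11).

*Summation.* The determinant in (9) is at least $\prod_\tau\sigma_\tau^{2N}$ times the one in (10). The expectation in (9) is therefore at most
$$C\sum_{(\mathcal T_\tau)}\eta^{C_1-L/2}\,\rho^{-\sum_t[\nu_t+\sum_\tau\beta_\tau(k_{\tau t}-r_{\tau t})]}.$$
Let $\ell$ be the largest $t$ with $\nu_t=N$, or 0 if there is none. For $t\le\ell$ the bracket is at least $N$. For $t>\ell$ we have $\nu_t\ge r_{\tau t}$ for all $\tau$, so the bracket is at least $\sum_\tau\beta_\tau k_{\tau t}$. Each power of $\rho$ is thus at most $\rho^{-e^*}$. The number of rational subspaces with covolume at most $x$ is polynomial in $x$, so $\sum\eta^{C_1-L/2}$ converges for large $L$. This proves (8).

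**2) Converse**

Let $S_j=\sum_{i\ne j}\rho^{\alpha_{ij}/2}H_{ij}X_i$. With standard noises, define
$$f_i(s)=I(X_i;\rho^{s/2}X_i+Z),\qquad\varphi_j(t)=I(S_j;\rho^{-t/2}S_j+Z).$$
Put $\hat u_{i,s}=f_i(s+1)-f_i(s)$ and $\hat w_{j,t}=\varphi_j(t-1)-\varphi_j(t)$. Note that $f_i(s)=\mathcal O(n)$ for $s\le0$.

We have $I_j=I(X_j,S_j;Y_j)-\varphi_j(0)$. The observations defining $f_j(\alpha_{jj}-\ell)$ and $\varphi_j(\ell)$ estimate the received signal with error power $\mathcal O(\rho^\ell)$. By (2),
$$I_j\le\sum_{0\le s<\alpha_{jj}-\ell}\hat u_{j,s}+Nn\ell\log\rho-\sum_{t\le\ell}\hat w_{j,t}+\mathcal O(n).\tag{12}$$

For each transmit level, take an independent copy of $X_i$ and fresh noises, and define
$$O_{i,s}=\rho^{s/2}X_i+Z,\qquad\xi_{i,s}=\rho^{(s+1)/2}X_i-\sqrt\rho\,O_{i,s}+Z'.$$
The source $\xi_{i,s}$, with side information $O_{i,s}$, has power $\mathcal O(\rho)$ and entropy at least $\hat u_{i,s}$.

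For a receive level $(j,t)$, let $\zeta_{j,t}=\sum_iH_{ij}\xi_{i,\alpha_{ij}-t}+Z$, summed over $i\ne j$ with $\alpha_{ij}\ge t$. This sum uses each transmitter at most once, so its entropy can be computed with the original inputs $X$. Let $O$ collect its side information. Let $Y'$ and $Y''$ be the observations defining $\varphi_j(t-1)$ and $\varphi_j(t)$, with $Y''$ a degraded version of $Y'$. Since $O$ is independent of $(Y',Y'')$ given $X$,
$$\hat w_{j,t}=I(X;Y'|Y'')\ge I(X;Y'|Y'',O)=I(X;Y'|O)-I(X;Y''|O).$$
Up to terms of bounded power, $Y''$ is a function of $O$, and $Y'$ is $\zeta_{j,t}$ plus a function of $O$. So (2) gives $\hat w_{j,t}\ge h(\zeta_{j,t})-\mathcal O(n)$.

The polyhedron $\Pi^*$ is defined by finitely many inequalities $a\cdot u-b\cdot w\le\max_\Pi(a\cdot u-b\cdot w)$ with $a,b\ge0$. Apply Lemma 8 to the sources $\xi_{i,s}$ for each of them. It shows that $(\hat u-Cn\mathbf 1,\hat w+Cn\mathbf 1)\in(n\log\rho)\Pi^*$. Together with (12), this puts $(I_j/n)_j$ within $\mathcal O(1)$ of $(\log\rho)\mathcal D$. ∎

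### B. Case of $q<0$

**Theorem 2.** *Let $q<0$, $\kappa=1-Kq$ and $\alpha_{ij}=1$ for all $i,j$. For almost every cross tuple and almost all direct matrices,*
$$C_\Sigma(\rho)=\frac{KMN}{M+N}\log\rho-\Theta\big((\log\rho)^{\kappa/(\kappa+1)}\big)\qquad(\rho\to\infty).$$
*The upper bound on $C_\Sigma$ holds for all direct matrices.*

*Proof.* Put the cross tuple in the form of Lemma 5(c).

**1) Achievability**

*a) Codebook generation and encoding.* Apply Lemma 6 with $k=\kappa$ to the forms giving the interference at each receive antenna. Each antenna sends independent uniform letters from $\mathcal X$. Receiver $j$ sees $\sqrt\rho\,(Dx+v)+z$, where $D=H_{jj}$, $x\in\mathcal X^M$ and $v\in(\mathcal X^+)^N$.

*b) Decoding.* The receiver estimates each letter $x$ from a nearest point $Dx'+v'$, and then decodes its codeword from these estimates.

*c) Error analysis.* Put $\varepsilon^2=\omega^2|\mathcal X|^{-M/N}2^{-m}$. Let $p_m(D)$ be the probability that some $(x',v')$ with $x'\ne x$ satisfies $\|D(x-x')+v-v'\|\le\varepsilon$.

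Average over $D$ in a fixed ball. For a given $x'$, only $\mathcal O\big((\|x-x'\|/\omega)^{2N}\big)$ points $v'$ are close enough to $v$ to qualify. Each qualifies with probability $\mathcal O\big((\varepsilon/\|x-x'\|)^{2N}\big)$. Hence
$$\mathbb E\,p_m(D)\le C|\mathcal X|^M(\varepsilon/\omega)^{2N}\le C2^{-m}.$$
So $\sum_m2^{m/2}p_m(D)$ is finite for almost every $D$, and $p_m(D)=\mathcal O(2^{-m/2})$.

Take the largest $m$ with $\rho\varepsilon^2\ge2^m$. The letter error probability is then $\mathcal O(2^{-m/2})$, and Fano's inequality gives the rate $MLm^{\kappa+1}-\mathcal O(1)$. The choice of $m$ gives
$$\log\rho=(1+M/N)Lm^{\kappa+1}+\mathcal O(m^\kappa).$$
Each user thus achieves $\frac{MN}{M+N}\log\rho-\mathcal O\big((\log\rho)^{\kappa/(\kappa+1)}\big)$.

**2) Converse**

For any admissible inputs, apply Section IV-C to $\tilde X_i=\sqrt\rho\,X_i+Z_i'$, with fresh standard noises $Z_i'$. By Lemma 5(a), the noise in each $V_j$ has nonsingular covariance. So (2) gives
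$$I_j=J(H_{jj}\tilde X_j\|V_j)+\mathcal O(n).\tag{13}$$
The power constraint then gives $I_j\le Nn\log\rho-h(V_j)+\mathcal O(n)$. Removing the interference gives $I_j\le h(\tilde X_j)+\mathcal O(n)$. Define
$$\Gamma=\frac{KMN}{M+N}\log\rho-\frac1n\sum_jI_j,\qquad\Gamma^+=\max(\Gamma,0).$$
Divide the two bounds by $N$ and $M$, respectively, and sum over $j$. This yields $\delta\le(1/M+1/N)n\Gamma+\mathcal O(n)$, and so
$$G\le Cn(\Gamma^++1).\tag{14}$$

Let $\hat D$ be the matrix acting on $\Xi$ whose only nonzero block is $H_{jj}$, from transmitter $j$ to receiver $j$. By Lemma 11, $\hat D=\sum_lz_lA_l$ for finitely many fixed complex $z_l$ and tame $A_l$. By Lemma 7,
$$\hat D=\sum_lP_l(\mu)A_l+A_0,\qquad\langle P_l\rangle=\mathcal O\big((\log\rho)^{1/(\kappa+1)}\big),\qquad\|A_0\|=\mathcal O(\rho^{-1/2}).$$
The block $A_0\Xi$ has bounded power, and $\Xi$ has a nonsingular Gaussian summand. Hence $[A_0]=\mathcal O(n)$. Since the scalars $\mu_l$ are tame, Lemma 9 gives $[P_l(\mu)I]\le C\langle P_l\rangle G$. Combining (6), (13) and (14),
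$$I_j=[\hat D]+\mathcal O(n)\le Cn(\log\rho)^{1/(\kappa+1)}(\Gamma^++1).$$
Substitution in the definition of $\Gamma$ gives $\log\rho\le C(\log\rho)^{1/(\kappa+1)}(\Gamma^++1)$. Thus $\Gamma\ge c(\log\rho)^{\kappa/(\kappa+1)}$ for large $\rho$, uniformly in $n$ and the inputs. ∎

The converse says that aligned interference nearly absorbs every tame image of a transmitted signal. A direct link is within noise of a polynomial combination of tame matrices. So alignment that is too accurate also hides the desired signal.

### C. Case of $q=0$

For equal strengths and $M\ge2$, the sum-capacity gap is bounded [7]. Other strengths behave differently.

**Theorem 3.** *Let $K=3$, $M=N$, $\alpha_{jj}=1$ and $\alpha_{ij}=2$ for $i\ne j$. For almost every cross tuple and all invertible direct matrices,*
$$C_\Sigma(\rho)=3M\log\rho-\Theta\big(\sqrt{\log\rho}\big).$$

*Proof.* Use the form of Section III-C.

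**1) Achievability**

Antenna $a$ of each transmitter uses the set of Lemma 6 for $\lambda_a$, with common $L$ and $m$. Let $\omega$ be the least of the $M$ separations, and take the largest $m$ with $\sqrt\rho\,\omega\ge2^m$. Distinct interference vectors are at least $2^m\sqrt\rho$ apart, while the desired signal has norm $\mathcal O(\sqrt\rho)$. Distinct desired signals are at least $c2^m$ apart. The letter error probability is therefore $\mathcal O(2^{-2m})$. Each user achieves $MLm^2-\mathcal O(1)=M\log\rho-\mathcal O(\sqrt{\log\rho})$.

**2) Converse**

Put $\Gamma=3M\log\rho-\frac1n\sum_jI_j$ and $G=n(\Gamma^++1)$. Since $I_j\le f_j(1)+\mathcal O(n)\le Mn\log\rho+\mathcal O(n)$, both $I_j$ and $f_j(1)$ equal $Mn\log\rho+\mathcal O(G)$.

Let $\tilde X_i=\rho X_i+Z_i'$, and put
$$V_1=\tilde X_2+\tilde X_3,\qquad V_2=\tilde X_3+\tilde X_1,\qquad V_3=\Lambda\tilde X_1+\tilde X_2 .$$
For $i\ne j$,
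$$f_i(1)\le h(\tilde X_i)\le h(V_j)+\mathcal O(n)\le2Mn\log\rho-I_j+\mathcal O(n).$$
All these entropies thus equal $Mn\log\rho+\mathcal O(G)$. So $J$ is $\mathcal O(G)$ between the two summands of each $V_j$, in either order. By (J2), $J(\tilde X_1\|\tilde X_1)$ and $J(\Lambda\tilde X_1\|\tilde X_1)$ are $\mathcal O(G)$.

Apply the pigeonhole principle to the values of $\mathcal P_m$ at $(\lambda_1,\dots,\lambda_M)$, and use minimal type. This gives $P$ of size $\mathcal O(m)$ with $2^{-Cm^2}\le|P(\lambda_a)|\le2^{-cm^2}$ for all $a$. Choose $m$ as a small multiple of $\sqrt{\log\rho}$. Then $\rho^{-1/2}\le|P(\lambda_a)|\le\rho^{-\gamma/2}$ for a fixed $\gamma\in(0,1)$.

Let $Y=\tilde X_1+\rho P(\Lambda)X_1'$. The lower bound on $|P(\lambda_a)|$ gives $h(Y|X_1)\ge f_1(1)$. The upper bound shows that $Y/\sqrt\rho$ estimates $\sqrt\rho\,X_1$ with error power $\mathcal O(\rho^{1-\gamma})$. By (2), $I(X_1;Y)\ge\gamma Mn\log\rho-\mathcal O(G)$. Therefore
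$$J(P(\Lambda)\tilde X_1\|\tilde X_1)\ge h(Y)-h(\tilde X_1)\ge\gamma Mn\log\rho-\mathcal O(G).$$
Lemma 9 bounds the left side by $\mathcal O(G\sqrt{\log\rho})$. Hence $\Gamma\ge c\sqrt{\log\rho}$ for large $\rho$. ∎

### D. Further interpretation of the gap

The three theorems give one criterion.

**Corollary 1.** *Let $K\ge3$. For almost every cross tuple and almost all direct matrices, the following are equivalent:*

1. *For every array of nonnegative rational exponents, $\mathcal C(\rho)$ is within $\mathcal O(1)$ of $\log\rho$ times a fixed set.*
2. *$M^2+N^2>(K-1)MN$.*

As a check on (7), take the $1\times2$ channel of [6] with direct exponent 3 and cross exponents 2 and 1. Summing the bounds with $\ell=1$ cancels all pattern dimensions and leaves $\sum_jd_j\le6$. After division by the direct exponent this is $2/3$ per user, the value found in [6] at that point.

The table lists the sum-capacity gap for four users at equal strengths.

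| $(M,N)$ | $q$ | Order of the gap |
|---|---|---|
| $(1,2)$, $(2,5)$ | $-1$ | $(\log\rho)^{5/6}$ |
| $(2,2)$, $(2,4)$ | $-4$ | $(\log\rho)^{17/18}$ |
| $(2,3)$ | $-5$ | $(\log\rho)^{21/22}$ |
| $(1,3)$, $(3,8)$ | $1$ | bounded |

The order is unchanged when $M$ and $N$ are exchanged. For $q<0$ it does change when both are doubled, although the DOF simply double. The relative error of the DOF approximation is of order $(\log\rho)^{-1/(2-Kq)}$, so it vanishes very slowly when $K|q|$ is large. The leading term of Theorem 2 also confirms the value conjectured in [11] throughout $q<0$.

## VI. Conclusion

For generic constant channels and rational exponents, $\mathcal O(1)$ approximations of the kind found in [4] and [6] hold for all strengths exactly when $M^2+N^2>(K-1)MN$. In that range, the cross links can be made integral by changes of basis. When $q<0$ they retain $\kappa$ independent parameters, and at equal strengths these cost the best code a rate of order $(\log\rho)^{\kappa/(\kappa+1)}$.

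Several questions are left open. Theorem 1 does not cover irrational exponents, and its constant depends on the matrices and the exponents. For $q\le0$, the order of the gap has been found only for the sum capacity and only at the stated strengths. Its leading constant is not determined.
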